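# ON THE QUALITY OF SEPARATORS COMPUTED FROM ALL EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A purely spectral algorithm gives each vertex a value that depends only on its entries in the Laplacian eigenvectors, and then cuts at a threshold. Guattery and Miller showed that with $n^\epsilon$ eigenvectors, $\epsilon<\frac14$, such an algorithm can miss the isoperimetric number by a factor of $n^{1/4-\epsilon}-1$. They asked what can be done with all the eigenvectors. We show that for every $\epsilon>0$ the loss can still be $n^{1/2-\epsilon}$, on unweighted regular graphs whose degree depends only on $\epsilon$. The exponent $\frac12$ is optimal. The algorithm may know all the eigenvalues and try $2^{n^{\epsilon/4}/2}$ valuation functions, but it does not choose the eigenbasis: the bound holds for a canonical basis and, for Borel functions, with high probability for a random one. The construction also gives cospectral bounded-degree graphs whose isoperimetric numbers differ by a factor of $n^{1/2-\epsilon}$. For the algorithm that sweeps each eigenvector separately, we give 6-regular graphs on which the loss is $\Theta(\sqrt n)$ in every eigenbasis.

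**Key words.** spectral partitioning, isoperimetric number, cospectral graphs, inverse eigenvalue problems

**AMS subject classifications.** 05C50, 05C85, 15A18, 68R10

## 1. Introduction

On a connected bounded-degree graph with $n$ vertices, the best threshold cut of the second Laplacian eigenvector is within a factor $O(\sqrt n)$ of optimal. It is natural to hope that further eigenvectors reduce this factor. Guattery and Miller [6] studied this hope for *purely spectral* algorithms, which threshold an arbitrary function of each vertex's eigenvector entries. Their most general bound [6, Theorem 7.2] is a loss of $n^{1/4-\epsilon}-1$ when the $n^\epsilon$ smallest eigenvectors are used. It says nothing about $n^{1/4}$ or more eigenvectors, and they left the case of all eigenvectors open.

We determine the exponent in that case. For every $\epsilon>0$, a purely spectral algorithm with all $n$ eigenvectors loses a factor of $n^{1/2-\epsilon}$ on some regular graph whose degree depends only on $\epsilon$ (Theorem 6.1 and Corollary 6.2). So the full set of eigenvectors has the same worst-case exponent as the second eigenvector alone. This remains true if the algorithm reads the eigenvalues and keeps the best cut from $2^{n^{\epsilon/4}/2}$ different functions.

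Eigenvectors are determined only up to signs and rotations within eigenspaces, and we assume that the algorithm does not control this choice. Our bound holds for a canonical basis and, if the functions are Borel, for all but an exponentially small fraction of bases. The bound in [6] holds for every basis. For the algorithm that sweeps each eigenvector separately, we also prove a bound for every basis, namely the tight $\Omega(\sqrt n)$ (Theorem 7.1). The previous bound for this algorithm on unweighted simple graphs was $\Omega(n^{1/6})$ [7].

The argument of [6] finds vertices on opposite sides of the best cut that have the same eigenvector entries. This cannot work for all eigenvectors, because the rows of an orthogonal matrix are distinct. We instead construct many graphs that share their spectrum and almost all rows of their eigenvector matrices, but have different sparse cuts. One consequence is that the entire spectrum of a bounded-degree graph does not determine its isoperimetric number to within $n^{1/2-\epsilon}$ (Theorem 6.3).

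Section 2 describes the algorithms and earlier work, and Section 3 fixes notation. Section 4 constructs two weighted networks that cannot be told apart from their terminals but have very different cuts. Section 5 turns them into regular graphs. Section 6 proves the main theorem, Section 7 treats eigenvector sweeps, and Section 8 lists what remains open.

## 2. Spectral Methods That Use Many Eigenvectors

Spielman and Teng [13] proved that the second eigenvector finds cuts of small quotient in bounded-degree planar graphs and well-shaped meshes. Kwok, Lau, Lee, Oveis Gharan, and Trevisan [10] improved its guarantee when a higher eigenvalue is large. Arora, Barak, and Steurer [2] use several eigenvectors by searching a net in their span, in time exponential in the dimension.

The work closest to ours is by Gunluk and Oliveira [7]. They study the **all-eigenvector sweep**, which returns the best threshold cut of any vector in an eigenbasis of the normalized Laplacian. For every choice of basis, they prove a loss of $\Omega(n)$ on weighted graphs and $\Omega(n^{1/6})$ on unweighted simple graphs of unbounded degree. They do not treat functions that combine eigenvectors. Cospectral regular graphs with different isoperimetric numbers are given by Abiad et al. [1]; we know of no earlier polynomial gap.

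We use the following extension of the definition in [6]. An **eigenvector matrix** of $G$ is an orthogonal matrix $U$ whose columns are Laplacian eigenvectors, in order of nondecreasing eigenvalue. A **purely spectral algorithm with $J$ trials** works as follows.

- From the list of eigenvalues, it chooses arbitrary functions $F_1,\dots,F_J:\mathbb R^n\to\mathbb R$.
- In trial $j$, the value of vertex $v$ is $F_j$ applied to row $v$ of $U$.
- It returns the set of vertices whose value in some trial exceeds some threshold. The trial and the threshold may be chosen with full knowledge of $G$.

The algorithms of [6, Section 7.1] have $J=1$. On regular graphs the all-eigenvector sweep has $J=n-1$. Some limit on the choice of functions is necessary, since a function chosen with full knowledge of $G$ and $U$ can produce any cut.

Several of our tools are known. Lemma 4.1 is Stieltjes's solution of the inverse problem for a string of beads; see [5]. Exchanging subgraphs with the same boundary response preserves the eigenfunctions outside them. Kurasov and Muller [9] use this for metric graphs, and it is closely related to latent symmetry [8]. The change of variable in Lemma 4.4 is spectral decimation [12]. The cancellation in Lemma 5.1 is the one that gives finitely supported eigenfunctions on lamplighter graphs [4]. Our contribution is a pair of subgraphs with equal responses whose cuts differ by nearly the square root of their size.

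## 3. Notation and Background

For a graph $G$ on $n$ vertices, $B$ denotes the Laplacian and $\partial S$ the set of edges leaving a vertex set $S$. The **cut quotient** of a nonempty proper subset $S$ is
$$q(S)=\frac{|\partial S|}{\min(|S|,n-|S|)},$$
and the **isoperimetric number** $i(G)$ is its minimum. A **threshold cut** of a function $f$ is a nonempty proper set $\{v:f_v>t\}$. Our counterexamples are regular, so our results apply equally to the normalized Laplacian and conductance.

We use two published facts. First, there is a constant $c_*>0$ such that for all large $N$ some 4-regular simple graph on $N$ vertices has isoperimetric number at least $c_*$ [3]. Second, let $G$ be connected, with $n\ge4$ and maximum degree $\Delta$. Then $\lambda_2\le 2i(G)$, and a second eigenvector has a threshold cut with $q(S)\le\sqrt{2\Delta\lambda_2}$; see [11] and [6, Theorem 3.1]. Since $i(G)\ge 2/n$, this cut satisfies
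$$q(S)\le\sqrt{2\Delta\lambda_2}\le\sqrt{2\Delta n}\;i(G).\tag{3.1}$$

A vertex partition is **equitable** if the number of neighbors that a vertex has in each part depends only on its own part. In that case $B$ commutes with averaging over the parts.

Now consider a multigraph with edge weights $c_e$, a set of **terminals**, and vertex masses $m_v\ge0$ that are positive off the terminals. Its **pencil** is the matrix of the quadratic form
$$E_z(f)=\sum_{e=uv}c_e(f_u-f_v)^2-z\sum_v m_vf_v^2.$$
Its **response** $\Lambda(z)$ is the Schur complement of the pencil onto the terminals, a matrix of rational functions of $z$. Schur complements can be taken in stages. Hence, when pieces are glued at their terminals and their masses added, the response of the whole depends on each piece only through its response.

A **network** is a connected such multigraph with two terminals $s,t$, in which each $m_v$ is the weighted degree of $v$. Loops are allowed and count twice in the degree. For a network $N$ we write $|N|=\sum_e c_e$ and $\|\nabla f\|=\sum_{e=uv}c_e|f_u-f_v|$.

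## 4. Networks with Equal Responses and Unequal Cuts

### 4.1. Strings

A **string** is a path $0,1,\dots,k+1$ whose ends are terminals of mass zero. Its edge weights $c_0,\dots,c_k$ are positive, except that $c_k=0$ is allowed. In that case we discard the last edge and terminal, and call the string **pendant**.

Let $k\geq1$. The interior block of the pencil is singular at $k$ values $0<\lambda_1<\dots<\lambda_k$, the **eigenvalues** of the string. Let $\phi_j$ be the corresponding null vector, extended by zero to the ends and scaled so that $\sum_i m_i\phi_j(i)^2=1$. Put $x_j=c_0\phi_j(1)$ and $y_j=c_k\phi_j(k)$. The three-term recurrence shows that the eigenvalues are indeed distinct, that $x_j\ne0$, and that $y_j\ne0$ unless the string is pendant. Write
$$Y[\gamma;\nu_j](z)=\gamma+\sum_j\nu_j\Big(\frac1{\lambda_j}-\frac1{\lambda_j-z}\Big).$$
With $\gamma=(\sum_i 1/c_i)^{-1}$, the response is
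$$\Lambda_{11}=Y[\gamma;x_j^2],\qquad \Lambda_{22}=Y[\gamma;y_j^2],\qquad
\Lambda_{12}=-\sum_j\frac{x_jy_j}{\lambda_j-z}=\frac{-\gamma}{\prod_j(1-z/\lambda_j)}.\tag{4.1}$$
The sums come from expanding the inverse of the interior block in the $\phi_j$, and the product comes from Cramer's rule. Also $\Lambda_{11}(\infty)=c_0$ and $\Lambda_{22}(\infty)=c_k$.

We include the proof of the following classical lemma because we need rational data.

**Lemma 4.1.** *Let $0<\lambda_1<\dots<\lambda_k$, $\nu_j>0$, and $\gamma\ge0$, and suppose $Y=Y[\gamma;\nu_j]\in\mathbb Q(z)$. Then some string with rational weights and masses has eigenvalues $\lambda_j$ and $\Lambda_{11}=Y$. It is pendant exactly when $\gamma=0$.*

*Proof.* For $k=0$ take $c_0=\gamma$. Otherwise put $c_0=Y(\infty)$ and $g=c_0-Y=\sum_j\nu_j/(\lambda_j-z)$. Since $g'>0$, the function $g$ has one simple zero $\lambda_j'$ in each interval $(\lambda_j,\lambda_{j+1})$. It has no others. Partial fractions give
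$$c_0^2/g=c_0-m_1z+Y_1,\qquad m_1=c_0^2\Big/\sum_j\nu_j.$$
Here $Y_1\in\mathbb Q(z)$ has the same form as $Y$, with poles $\lambda'_j$, coefficients $c_0^2/g'(\lambda_j')>0$, and $Y_1(0)=c_0\gamma/g(0)$.

Realize $Y_1$ by induction, give its first terminal mass $m_1$, and prepend an edge of weight $c_0$. The new string has $\Lambda_{11}=c_0-c_0^2/(c_0-m_1z+Y_1)=Y$. The $k$ poles of $Y$ must be its $k$ eigenvalues. □

One well-placed heavy vertex makes most eigenvectors of a string much smaller at one end than at the other.

**Lemma 4.2.** *Let $r\ge13$ be prime. Consider the string with $r$ edges of weight 1 in which every interior vertex has mass 4, except that vertex $p$ has mass $4+2r$. Its eigenvalues are less than 1, and for some $p$,*
$$\sum_j\frac{\min(x_j^2,y_j^2)}{\lambda_j}=O\Big(\frac{\log r}{r}\Big).$$

*Proof.* We take $r/3\le p\le 2r/3$ and put $p'=r-p$. Without the extra mass the eigenvalues are $\sin^2(\pi j/2r)$. By interlacing, $\lambda_j=\sin^2(\theta_j/2)$ with $\pi(j-1)\le r\theta_j\le\pi j$, for $1\le j\le r-1$.

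Fix $j$ and drop the subscript. Then $\phi(i)=x\sin(i\theta)/\sin\theta$ for $i\le p$, and $\phi(r-i)=y\sin(i\theta)/\sin\theta$ for $i\le p'$. Consequently
$$(\phi(i+1)-\phi(i))^2+4\lambda\phi(i)\phi(i+1)$$
equals $x^2$ for $i<p$ and $y^2$ for $i\ge p$. Summing over the edges gives $px^2+p'y^2\le2\lambda$. With $\mu=\max(|x|,|y|)$ and $\rho=\min(|x|,|y|)/\mu$, we get
$$\min(x^2,y^2)/\lambda\le 6\rho^2/r.$$
It remains to choose $p$ so that $\sum_j\rho_j^2=O(\log r)$.

The eigenvalue equation at $p$ reads $x\cos p\theta+y\cos p'\theta=2r\lambda\phi(p)$. Hence
$$|x\sin p\theta|=|y\sin p'\theta|=|\phi(p)|\sin\theta\le\frac{2\mu\cot(\theta/2)}r\le\frac{4\mu}{r\theta}.$$
So $p\theta/\pi$ and $p'\theta/\pi$ are within $2/(\rho r\theta)$ of their nearest integers $l$ and $l'$. Put $u=l+l'$. Since $|u-r\theta/\pi|\le1$, we have $j-2\le u\le j+1$. Moreover
$$\frac{up}r-l=\frac pr\Big(l'-\frac{p'\theta}\pi\Big)-\frac{p'}r\Big(l-\frac{p\theta}\pi\Big).$$
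If $3\le j\le r-2$, then $1\le u\le r-1$ and $r\theta\ge u$. Therefore $\operatorname{dist}(up/r,\mathbb Z)\le2/(\rho u)$. Each $u$ arises from at most four indices $j$, so
$$\sum_j\rho_j^2\le3+4\sum_{u=1}^{r-1}\min\Big(1,\frac4{u^2\operatorname{dist}(up/r,\mathbb Z)^2}\Big).$$
Because $r$ is prime, the sum of the $u$th term over $p=1,\dots,r-1$ is at most
$$2\int_0^\infty\min\Big(1,\frac{4r^2}{u^2\xi^2}\Big)\,d\xi=\frac{8r}u.$$
At least $r/4$ integers lie in $[r/3,2r/3]$. One of them therefore gives $\sum_j\rho_j^2\le3+128(1+\ln r)$. □

### 4.2. A Wide Network and a Narrow Network

**Lemma 4.3.** *For every sufficiently large prime $r$ there are an even integer $w$ with $\Omega(r/\log r)\le w\le r$ and networks $Q$ and $P$ with the following properties.*

1. *They have the same response, and its two diagonal entries are equal.*
2. *In both, each terminal meets exactly one edge, which has weight $w$.*
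3. *$Q$ has integer weights, $|Q|=(3r+1)w$, and $\|\nabla f\|\ge w|f_s-f_t|$ for all $f$.*
4. *$P$ has rational weights and a bridge of weight 1 that separates $s$ from $t$.*

*Proof.* Join two copies of the string of Lemma 4.2 in parallel, with opposite orientations. Put $\gamma=2/r$ and $\sigma_j=x_j^2+y_j^2$. By (4.1), both diagonal entries of the response are $Y[\gamma;\sigma_j]$, and the off-diagonal entry is
$$-\sum_j\frac{2x_jy_j}{\lambda_j-z}=\frac{-\gamma}{\prod_j(1-z/\lambda_j)}.\tag{4.2}$$
We realize this response in a second way.

Let $\tau_j=4x_j^2y_j^2/\sigma_j$. Then $0<\tau_j\le\sigma_j$ and $\tau_j\le4\min(x_j^2,y_j^2)$. Up to sign, $x_j^2$ and $y_j^2$ are residues of functions in $\mathbb Q(z)$ at the simple pole $\lambda_j$. Thus $\tau_j$ is the value at $\lambda_j$ of a rational function over $\mathbb Q$ that does not depend on $j$. The $\lambda_j$ are all the roots of a rational polynomial, so $Y[\gamma;\tau_j]\in\mathbb Q(z)$.

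Put $\beta=\gamma+\sum_j\tau_j/\lambda_j$, $h=\lfloor1/\beta\rfloor$, and $w=2h$. By Lemma 4.2, $2/r\le\beta=O(\log r/r)$, which gives the bounds on $w$. We have
$$\beta\le1/h\le2=\gamma+\sum_j\sigma_j/\lambda_j.$$
So for some rational $\delta\in[0,1]$, the numbers $\nu_j=(1-\delta)\tau_j+\delta\sigma_j$ satisfy $\gamma+\sum_j\nu_j/\lambda_j=1/h$. Let $T$ be the string that Lemma 4.1 provides for $Y[\gamma;\nu_j]$. Its first edge has weight $1/h$.

By the product formula in (4.1), the off-diagonal response of $T$ equals (4.2). Comparing residues shows that its second diagonal entry is $Y[\gamma;\nu_j']$, where
$$\nu'_j=4x_j^2y_j^2/\nu_j=\sigma_j\tau_j/\nu_j\le\sigma_j.$$
Use Lemma 4.1 again, omitting zero coefficients, to realize $Y[0;\sigma_j-\nu_j]$ and $Y[0;\sigma_j-\nu_j']$ by pendant strings. Attach them at the first and last ends of $T$, respectively. The resulting tree has the same response as the parallel pair. Letting $z\to\infty$ shows that its two terminals have weighted degree 2.

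All these strings have eigenvalues less than 1. By the Rayleigh quotient of a single vertex, each interior mass is at least the weighted degree. Add a loop of half the difference, which does not change the pencil. In both structures, join each old terminal to a new terminal by an edge of weight 2. Give the old terminals mass 4 and the new ones mass 2. Finally multiply all weights and masses by $h$.

The parallel pair becomes $Q$ and the tree becomes $P$. The first edge of $T$ is the required bridge. Before scaling, each string of $Q$ has $r$ unit edges and integer loops of total weight $2r-1$. Thus $|Q|=h(2(3r-1)+4)=(3r+1)w$. The inequality in property 3 holds because the two strings are edge-disjoint and have edges of weight $h$, while the end edges have weight $2h$. □

### 4.3. Iterating the Construction

Fix $r$ and put $a=|Q|=(3r+1)w$. Note that
$$\log w/\log a\to1/2\quad\text{as }r\to\infty.\tag{4.3}$$
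From here through Section 6, implied constants may depend on $r$. Let $D$ be a common denominator of all weights $c_e$ and all ratios $c_e/m_v$, for $v\in e$, in $P$ and $Q$.

Let $Q_0=P_0$ be a single edge of weight 1. To **substitute** a network for an edge $e$, multiply its weights by $c_e$, identify its terminals with the ends of $e$, and delete $e$. This also applies when $e$ is a loop.

- Obtain $Q_{\ell+1}$ from $Q$ by substituting $Q_\ell$ for every edge.
- Obtain $P_{\ell+1}$ from $P$ by substituting $P_\ell$ for the bridge of Lemma 4.3, and $Q_\ell$ for every other edge.

The network $P_\ell$ is never rescaled. This is what prevents the denominators from accumulating.

**Lemma 4.4.** *The networks $P_\ell$ and $Q_\ell$ have the same response. The network $P_\ell$ has a bridge of weight 1 that separates its terminals, while on $Q_\ell$*
$$\|\nabla f\|\ge w^\ell|f_s-f_t|.\tag{4.4}$$
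*In both networks the total weight is $O(a^\ell)$, all numbers $Dc_e$ and $Dc_e/m_v$ with $v\in e$ are integers, and every $f$ satisfies*
$$\sum_v m_v\big(f_v-\max(f_s,f_t)\big)^+\le C_\ell\|\nabla f\|,\qquad C_\ell=O((a/w)^\ell).\tag{4.5}$$

*Proof.* We use induction on $\ell$. Suppose that the common response at level $\ell$ has equal diagonal entries. Write it as
$$\alpha(z)\begin{pmatrix}1-\zeta(z)&-1\\-1&1-\zeta(z)\end{pmatrix}.$$
Here $\alpha(0)>0$ by connectivity. The function $\zeta$ is nonconstant, because at infinity $\alpha$ is bounded and the diagonal grows linearly. The displayed matrix is $\alpha(z)$ times the pencil of $Q_0$ at $\zeta(z)$. So the two responses at level $\ell+1$ are $\alpha\Lambda_Q(\zeta)$ and $\alpha\Lambda_P(\zeta)$. They coincide and have equal diagonal entries.

The bridge of $P_\ell$ remains a separating bridge in $P_{\ell+1}$. Inequality (4.4) follows by summing over the copies and applying Lemma 4.3. We have $|Q_\ell|=a^\ell$ and $|P_{\ell+1}|\le|P_\ell|+|P|a^\ell$.

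The weights of $Q_\ell$ are integers, so the weights of $P_{\ell+1}$ lie in $D^{-1}\mathbb Z$. Each terminal at level $\ell$ meets one edge, of weight $w^\ell$. Substitution therefore multiplies all weights at a vertex of $P$ or $Q$ by the same factor, and creates no new ratios $c_e/m_v$.

For (4.5), take $C_0=0$ and consider level $\ell+1$. Each vertex $u$ of the outer network, $P$ or $Q$, has a path to a terminal using only edges that are replaced by $Q_\ell$. These edges have weight at least $1/D$. By (4.4),
$$f_u-\max(f_s,f_t)\le Dw^{-\ell}\|\nabla f\|.$$
Now apply (4.5) in every substituted copy and add. The total mass is $O(a^{\ell})$, so we may take $C_{\ell+1}=C_\ell+O((a/w)^\ell)$. These increments form a geometric series. □

## 5. From Networks to Regular Graphs

Put $b=\max(D,w)$ and $\Delta=4b+6$. Let $\kappa$ be $D$ times a fixed power of two greater than $\Delta$. These constants do not depend on $\ell$, which we assume is large.

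**Links.** Let $N$ be $Q_\ell$ or $P_\ell$, with any parallel edges merged. Replace each vertex $v$ by a **class** $V_v$ of $\kappa m_v$ vertices. This number is an even integer greater than $\Delta$. For each edge $e=uv$ that is not a loop, join $V_u$ to $V_v$ by a simple bipartite graph with degrees $Dc_e/m_u$ on $V_u$ and $Dc_e/m_v$ on $V_v$. Both degrees are integers at most $D$, so such a graph is obtained by assigning neighbors in cyclic order. It has $\kappa Dc_e$ edges.

Each terminal class has $W=\kappa w^\ell$ vertices. Factor $W=b_1\cdots b_k$ into primes, so that $b_i\le b$ and $k=O(\ell)$. At each terminal attach a **butterfly** with layers $X_0,\dots,X_k$, each a copy of the group $\Gamma=\prod_i\mathbb Z_{b_i}$. The layer $X_k$ is the terminal class. Vertices of $X_{i-1}$ and $X_i$ are adjacent when they agree outside coordinate $i$. The two layers $X_0$ are the **ports**, and all other vertices are **interior**.

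Raise all interior degrees to $\Delta$ by adding a circulant graph inside each class and a Cayley graph of $\Gamma$ inside each of $X_1,\dots,X_{k-1}$. This is possible because a group of even order has simple Cayley graphs of every degree less than its order.

We call the result a **wide link** if $N=Q_\ell$ and a **narrow link** if $N=P_\ell$. A link has $O(a^\ell)$ vertices. The ports of a narrow link can be separated by deleting $\kappa D$ edges.

**Lemma 5.1.** *Give interior vertices mass 1 and regard port vertices as terminals of mass 0. Then wide and narrow links have the same response.*

*Proof.* For all but finitely many $z$, values on the ports extend uniquely to a function $f$ with $Bf=zf$ in the interior. The response maps these values to the restriction of $Bf$ to the ports. It suffices to compare the two links on a spanning set of complex port values.

Suppose the values are constant on each port. The classes and layers form an equitable partition, so $f$ is constant on each of them. On such functions the classes contribute $\kappa D\,E_{z/D}$ to the quadratic form, where $E$ is the form of $N$. The butterflies contribute the same terms in both links. Lemma 4.4 now gives equality.

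Suppose instead that the values are a nontrivial character $\chi$ of $\Gamma$ on one port and zero on the other. Let $i$ be the first coordinate on which $\chi$ depends. Adjacency between $X_{j-1}$ and $X_j$ multiplies $\chi$ by $b_j$ when $j<i$, and annihilates it when $j=i$. Also, $\chi$ is an eigenvector of each added Cayley graph. So the functions that are multiples of $\chi$ on each of $X_0,\dots,X_{i-1}$, and zero elsewhere, form a $B$-invariant subspace. The extension $f$ lies in this subspace, and the action of $B$ there does not depend on $N$. □

**Cores.** A **template** is a connected loopless multigraph with at least two nodes and maximum degree at most 3. Replace each node by a **core**: a 4-regular graph on at least $a^\ell$ vertices with isoperimetric number at least $c_*$. Mark $W$ vertices in each core. Replace each template edge by a wide or narrow link, and identify its ports with the marked sets of the two cores.

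Every core vertex now has degree less than $\Delta$, and the total deficiency in each core is even. We complete each core to degree $\Delta$ by adding edges inside it. To see that this is possible, add a largest set of new edges that keeps the graph simple with degrees at most $\Delta$. The deficient vertices are pairwise adjacent, so there are at most $\Delta$ of them, and every other vertex meets a new edge. If any remain, choose deficient $u,u'$, taking $u=u'$ only if there is just one; its deficiency is then at least 2. The core is large, so some new edge $xy$ has neither end equal or adjacent to $u$ or $u'$. Replacing $xy$ by $ux$ and $u'y$ contradicts maximality.

We use the same completed cores whatever the types of the links. The resulting **assembled graph** is simple, connected, and $\Delta$-regular. We number its core vertices first, in a fixed order.

The **standard eigenvector matrix** of a graph with numbered vertices is defined as follows. For each eigenspace, project $e_1,\dots,e_n$ onto it and apply Gram–Schmidt in that order, skipping dependent vectors.

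**Lemma 5.2.** *Suppose two assembled graphs have the same template, the same cores, and the same number of narrow links. Then they have the same Laplacian spectrum, and their standard eigenvector matrices agree in every row indexed by a core vertex.*

*Proof.* By Lemma 5.1, the Schur complement $\Sigma(z)$ of $B-zI$ onto the core vertices is the same for both graphs. The determinant of $B-zI$ is $\det\Sigma(z)$ times the determinants of the interior blocks of the links. So the spectra agree.

The core block of $(B-zI)^{-1}$ is $\Sigma(z)^{-1}$. Taking residues shows that the projection $\Pi$ onto any given eigenspace has the same core block in both graphs. This block is the Gram matrix of the vectors $\Pi e_v$ for core vertices $v$. It determines the Gram–Schmidt coefficients for these vectors, and hence the core entries of the resulting basis vectors. Every later basis vector is orthogonal to all these $\Pi e_v$, so it vanishes on the cores. □

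Say that a core is **inside** $S$ if more than half of its vertices belong to $S$.

**Lemma 5.3.** *There is a constant $c>0$, depending only on $r$, with the following property. If $q(S)<cw^\ell/n$ in an assembled graph on $n$ vertices, then*

*(a) two cores joined by a wide link are both inside $S$, or neither is;*

*(b) at least one core is inside $S$, and at least one is not.*

*Proof.* Fix a link, and let $d$ count the edges of $\partial S$ in this link and its two cores. For each class or layer $X$ put $f(X)=|S\cap X|/|X|$. If $X$ and $X'$ are joined by a biregular graph, at least a fraction $|f(X)-f(X')|$ of its edges lie in $\partial S$. Thus $\kappa D\|\nabla f\|\le d$ on the underlying network, and $f$ varies by at most $d/W$ along each butterfly.

By expansion, the minority side of each of the two cores has $O(d)$ vertices. So on every layer of a butterfly, including the terminal class, $f$ is within $O(d/W)$ of 1 if the adjoining core is inside $S$. Otherwise it is within $O(d/W)$ of 0.

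If (a) fails at this link, then (4.4) gives $w^\ell(1-O(d/W))\le\|\nabla f\|\le d$. Hence $d=\Omega(w^\ell)$ and $q(S)=\Omega(w^\ell/n)$.

If (b) fails, we may assume, after complementing $S$, that no core is inside it. Then $S$ contains $O(|\partial S|)$ core vertices. In each link it contains $O(kd)$ butterfly vertices. By (4.5), the number of its vertices in the classes of that link is
$$\kappa\sum_vm_vf_v\le O(a^\ell)\max(f_s,f_t)+\kappa C_\ell\|\nabla f\|=O((a/w)^\ell d).$$
The sum of $d$ over all links is at most $3|\partial S|$. So $|S|=O((a/w)^\ell|\partial S|)$. Since $n\ge a^\ell$, again $q(S)=\Omega(w^\ell/n)$. □

## 6. A Bad Family of Graphs for Algorithms That Use All Eigenvectors

### 6.1. Purely Spectral Algorithms

Fix $0<\epsilon<\frac12$, and call a cut of an $n$-vertex graph $G$ **good** if $q(S)\le n^{1/2-\epsilon}\,i(G)$. Our main result is the following.

**Theorem 6.1.** *There is an integer $\Delta=\Delta(\epsilon)$ such that the following holds for all sufficiently large $n$, with $M=\lceil n^{\epsilon/4}\rceil$. There is a family of $2^M$ connected simple $\Delta$-regular graphs $G_\sigma$ on the vertex set $\{1,\dots,n\}$ such that:*

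1. *All the graphs have the same Laplacian spectrum.*
2. *Let $U_\sigma$ be the standard eigenvector matrix of $G_\sigma$. For every function $F:\mathbb R^n\to\mathbb R$, there are at most $M+1$ indices $\sigma$ for which the values of $F$ on the rows of $U_\sigma$ have a good threshold cut.*

*Proof.* Put $\eta=\epsilon/4$. By (4.3) we can fix $r$ with $w\ge a^{1/2-\eta}$. This fixes $\Delta$. Let $\ell$ be the largest integer with $a^\ell\le n^{1-2\eta}$. Then
$$w^\ell=\Omega(n^{1/2-2\eta}).\tag{6.1}$$

The template consists of an upper path $A_1,\dots,A_M$, a lower path $A'_1,\dots,A'_M$, and middle nodes $K_1,\dots,K_M$, with $K_j$ joined to $A_j$ and $A'_j$. All links along the two paths are wide. For $\sigma\subseteq\{1,\dots,M\}$, define $G_\sigma$ by making $K_jA_j$ wide and $K_jA_j'$ narrow when $j\in\sigma$, and the reverse otherwise.

Every $G_\sigma$ has $M$ narrow links. The total number of interior link vertices is $O(Ma^\ell)=O(n^{1-\eta})$ and does not depend on $\sigma$. Divide the rest of the $n$ vertices as evenly as possible among the $3M$ cores. Each core receives at least $n/(4M)\ge a^\ell$ vertices. By Lemma 5.2, the graphs are cospectral and the matrices $U_\sigma$ have the same core rows.

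Let $T_\sigma=\{A_1,\dots,A_M\}\cup\{K_j:j\in\sigma\}$. Cutting the narrow links separates these cores from the others and leaves at least $n/4$ vertices on each side. So $i(G_\sigma)\le4\kappa DM/n$. A good cut $S$ therefore has $q(S)=O(n^{1/2-3\eta})/n$. By (6.1), this is less than $cw^\ell/n$ for large $n$. Lemma 5.3 shows that the set of cores inside $S$ is $T_\sigma$ or its complement.

Now fix $F$. The value it gives a core vertex does not depend on $\sigma$. As the threshold varies, the sets of cores inside the threshold cut therefore form a single chain, the same for every $\sigma$. The sets $T_\sigma$ and their complements are all distinct, and their sizes lie between $M$ and $2M$. A chain contains at most $M+1$ of them. □

**Corollary 6.2.** *Let $\epsilon$, $\Delta$, $n$, and $M$ be as in Theorem 6.1. Consider any purely spectral algorithm with $J\le2^{M/2}$ trials.*

*(a) On some connected $\Delta$-regular graph $G$ with $n$ vertices, given the standard eigenvector matrix, every cut the algorithm can return has $q(S)>n^{1/2-\epsilon}\,i(G)$.*

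*(b) Suppose the algorithm's functions are Borel, and the orthonormal basis of each eigenspace is chosen independently and uniformly at random. Then on some such graph, the same conclusion holds with probability at least $1-(M+1)2^{-M/2}$.*

*Proof.* The graphs $G_\sigma$ are cospectral, so the algorithm uses the same functions on all of them. It can find a good cut on at most $J(M+1)<2^M$ of them. This proves (a).

The eigenvector matrices of $G_\sigma$ are the products $U_\sigma R$, where $R$ ranges over a group of block-diagonal orthogonal matrices that does not depend on $\sigma$. For each $R$, apply Theorem 6.1 to the functions $x\mapsto F_j(xR)$. The algorithm can find a good cut for at most a fraction $J(M+1)2^{-M}$ of the indices $\sigma$. Averaging over $R$ gives an index with at most this probability of success. □

By (3.1), the exponent $\frac12$ cannot be increased.

### 6.2. Estimates That Use Only the Eigenvalues

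**Theorem 6.3.** *For every $0<\epsilon<\frac12$ there is a $\Delta$ such that, for all sufficiently large $n$, there are cospectral connected simple $\Delta$-regular graphs $G,G'$ on $n$ vertices with $i(G')\ge n^{1/2-\epsilon}\,i(G)$.*

*Proof.* Choose $r$ and $\ell$ as in Theorem 6.1. Use a template with three nodes, one edge between nodes 1 and 2, and two edges between nodes 2 and 3. Exactly one link is narrow, and each core has at least $n/4$ vertices.

In $G$ the narrow link joins 1 and 2, so $i(G)=O(1/n)$. In $G'$ it joins 2 and 3. The wide links of $G'$ connect all three cores, so no cut satisfies both conclusions of Lemma 5.3. Thus $i(G')\ge cw^\ell/n$. Lemma 5.2 and (6.1) finish the proof. □

This exponent is also optimal. For cospectral connected $\Delta$-regular graphs, (3.1) gives $i(G')\le\sqrt{2\Delta\lambda_2}\le\sqrt{2\Delta n}\,i(G)$.

## 7. A Bad Family of Graphs for the All-Eigenvector Sweep

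When each trial uses a single eigenvector, a simpler construction removes both the $\epsilon$ and the restriction on the basis. As in [6], it is built from long products with a path. As in [7], most eigenvectors fail because they change sign on both sides of the best cut.

**Theorem 7.1.** *For infinitely many $n$ there is a connected simple 6-regular graph $G$ on $n$ vertices in which every threshold cut of every Laplacian eigenvector has $q(S)=\Omega(\sqrt n)\,i(G)$.*

*Proof.* Let $W\ge32$ be a power of two and let $L=CW$, where the integer $C\ge4$ is chosen below. A **cylinder** is a sequence of layers of $W$ vertices, with perfect matchings between consecutive layers. We take two cylinders.

- The first has $6L+1$ layers. A layer $o$ divides it into two **arms** of lengths $2L$ and $4L$.
- The second has $3L+1$ layers. It forms one arm of length $3L$, ending in a layer $o'$.

Connect $o$ to $o'$ by a **neck** of layers of sizes $W/2,W/4,\dots,16,8,16,\dots,W/2$. Along this connection, each vertex of a smaller layer has two neighbors in each adjacent larger layer, and each vertex of that larger layer has one neighbor in the smaller. Inside every layer add a connected circulant that raises the degree to 6. The layers form an equitable partition. We have $n\le10LW$, and cutting the neck gives $i(G)\le16/(3LW)$.

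We claim that for some $C$ and all $W$, every threshold cut of every eigenvector has $q(S)\ge1/(5L)$. The ratio to $i(G)$ is then at least $3W/80=\Omega(\sqrt n)$. If the claim is false, there is a counterexample $S=\{f>t\}$, with $Bf=\lambda f$, for every $C$. We let $C\to\infty$.

*The shape of the cut.* We have $|\partial S|\le q(S)n/2<W$. So fewer than $W$ layers are split by $S$. In each cylinder, one of the $W$ paths formed by the matchings is uncut, so all unsplit layers of that cylinder lie on the same side. If this side were the same for both cylinders, the other side would have at most $W|\partial S|+2W$ vertices. That would give $q(S)\ge1/(3W)$, which is false.

Let $g$ be the average of $f$ on each layer. Then $Bg=\lambda g$. Apart from fewer than $W$ layers, $g>t$ on one cylinder and $g\le t$ on the other. In particular $g$ is nonconstant, so $\lambda>0$ and $g\perp\vec1$.

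*The size of the eigenvalue.* Whatever the sign of $t$, there is an arm on which $g$ has one strict sign outside $W$ layers. If $\lambda\ge2$, the recurrence $g_{y-1}+g_{y+1}=(2-\lambda)g_y$ forbids three consecutive values of one strict sign. So $\lambda=2-2\cos\theta$ with $0<\theta<\pi/2$. On the arm of length $jL$, for $j=2,3,4$, the value at distance $y$ from the free end is $a_j\cos((y+\frac12)\theta)$.

Over $0\le y<2L$, the sum of these cosines has absolute value at most $\pi/(2\theta)$, and the sum of their squares is at least $L-\pi/(8\theta)$. At most $W$ of them differ in sign from the rest, so
$$L-\frac\pi{8\theta}\le\sum_{y<2L}\big|\cos((y+\tfrac12)\theta)\big|\le\frac\pi{2\theta}+2W.$$
Hence $\theta L\le4$. Scale $f$ so that $\max_j|a_j|=1$.

*The neck.* Define the flux between two adjacent layers as the number of edges between them times the difference in $g$. Let $g_{\max}$ be the maximum of $|g|$ on the neck. By the eigenvalue equation at $o'$, the flux from $o'$ into the neck is $O(W\theta)=O(1/C)$. Along the neck the flux changes by at most $2\lambda Wg_{\max}$. The reciprocals of the edge counts along the neck sum to less than 1. So between $o'$ and $o$, the function $g$ varies by at most $O(1/C)+2\lambda Wg_{\max}$. Since $\lambda W\to0$, we conclude that $g_{\max}=O(1)$ and $g(o)-g(o')\to0$.

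*The limit.* Pass to a subsequence on which $\theta L\to\omega$, the numbers $a_j$ and $t$ converge, and the same cylinder lies above $t$. We obtain functions $g_j(y)=a_j\cos\omega y$ on $[0,j]$, not all zero. They have a common end value $g_j(j)=t_0$, and their integrals sum to zero. The function $g_3$ lies weakly on one side of $t$, while $g_2$ and $g_4$ lie weakly on the other. It follows that $t=t_0$.

If $t_0=0$, a nonzero $g_j$ has constant sign and vanishes at $j$, which forces $\omega j=\pi/2$. So exactly one $g_j$ is nonzero, and the integrals cannot sum to zero.

If $t_0\ne0$, the condition on the integrals gives $\omega>0$, and $g_j(y)/t_0=\cos\omega y/\cos\omega j$. This ratio is at least 1 throughout $[0,j]$ only if $\omega j<\pi/2$. It is at most 1 throughout only if $\omega j>\pi/2$. Thus $3\omega$ lies on one side of $\pi/2$, while both $2\omega$ and $4\omega$ lie on the other. This is impossible, and the claim follows. □

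By (3.1), the worst-case ratio of the all-eigenvector sweep on 6-regular graphs is therefore $\Theta(\sqrt n)$.

## 8. A Note on Remaining Questions

The results of Section 6 determine the exponent, but not the exact order of growth. We do not know whether $n^{1/2-\epsilon}$ can be replaced there by $\Omega(\sqrt n)$, or whether the degree can be made independent of $\epsilon$. The graphs of Section 6 also contain large expanders. The performance of general purely spectral algorithms with all eigenvectors on planar graphs and meshes remains open.

## References

[1] A. Abiad, N. van de Berg, E. Juliano, H. Reijnders, R. Simoens, T. van Veluw, and J. Wittebol, *The edge-isoperimetric number of graphs and their powers*, arXiv:2601.17519, 2026.

[2] S. Arora, B. Barak, and D. Steurer, *Subexponential algorithms for unique games and related problems*, in Proc. 51st IEEE Symposium on Foundations of Computer Science, 2010, pp. 563–572.

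[3] B. Bollobás, *The isoperimetric number of random regular graphs*, European J. Combin., 9 (1988), pp. 241–244.

[4] W. Dicks and T. Schick, *The spectral measure of certain elements of the complex group ring of a wreath product*, Geom. Dedicata, 93 (2002), pp. 121–137.

[5] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised ed., AMS Chelsea, Providence, RI, 2002.

[6] S. Guattery and G. L. Miller, *On the quality of spectral separators*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 701–719.

[7] K. Gunluk and T. Oliveira, *Polynomial lower bounds on eigenvector sweeps for sparsest cut*, arXiv:2612.36995, 2026.

[8] M. Kempton, J. Sinkovic, D. Smith, and B. Webb, *Characterizing cospectral vertices via isospectral reduction*, arXiv:1906.07705, 2019.

[9] P. Kurasov and J. Muller, *On isospectral metric graphs*, arXiv:2112.04230, 2021.

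[10] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, *Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap*, arXiv:1301.5584, 2013.

[11] B. Mohar, *Isoperimetric numbers of graphs*, J. Combin. Theory Ser. B, 47 (1989), pp. 274–291.

[12] R. Rammal and G. Toulouse, *Random walks on fractal structures and percolation clusters*, J. Physique Lett., 44 (1983), pp. L13–L22.

[13] D. A. Spielman and S.-H. Teng, *Spectral partitioning works: Planar graphs and finite element meshes*, Linear Algebra Appl., 421 (2007), pp. 284–305.
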